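\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
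\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\mathrm{err}_{\cD}}
\newcommand{\rerr}{\mathrm{err}_{\cD}^{p,r}}
\newcommand{\opt}{\mathsf{OPT}_{p,r}}

\title{A Short Proof of the Robustness of Adversarial Training\\ for Halfspaces with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zou, Frei and Gu (2021) that adversarial training on a sigmoidal loss learns $\ell_p$-robust halfspaces under agnostic label noise. We give an elementary proof of about two pages, which shows that the cosine of the angle to the optimal halfspace increases in expectation. It yields robust error $O(\opt)$ for all $p\in[2,\infty]$ from any initialization, which removes a factor $d^{1/4}$ at $p=\infty$, and it needs fewer iterations. We show that the theorem is false as printed, so we add a moment condition, weaker than the rotational symmetry used in the original proof. For $p=2$ the algorithm is unchanged. For $p>2$ we normalize the weights by rescaling. We also treat, up to sign, Euclidean projection onto the dual-norm ball, which is the step that the original proof analyzes. Euclidean projection onto the dual-norm sphere remains open for $p>2$.
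\end{abstract}

\section{Introduction}
An accurate classifier may still be fooled by a small change of its input \citep{szegedy2014}. Adversarial training \citep{madry2018} responds by taking each gradient step at a worst-case perturbation of the data. For halfspaces this perturbation is explicit, so one can hope to prove that the method works.

Let $\cD$ be a distribution on $\RR^d\times\{\pm1\}$ with marginal $\cD_x$, where $d\ge2$. Let $p\in[2,\infty]$, $1/p+1/q=1$ and $r>0$. A halfspace $\wb$ has clean error $\err(\wb)=\PP[y\ne\sgn(\wb^\top\xb)]$ and robust error
\[
\rerr(\wb)=\PP\big[\exists\,\xb':\ \|\xb'-\xb\|_p\le r,\ y\ne\sgn(\wb^\top\xb')\big].
\]
Let $\wb^*$ minimize the robust error on the unit $\ell_q$ sphere, with value $\opt$, and put $\Lambda=d^{1/2-1/p}$.

The main theorem of \citet[Theorem 3.2]{zou2021} concerns stochastic adversarial training on a sigmoidal loss, started at $\wb_1$, with a Euclidean projection onto the $\ell_q$ sphere after each step. Its distributional hypothesis is the following.
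\begin{itemize}
\item[(H)] $\cD_x$ has mean zero and identity covariance. Each two-dimensional marginal has density at most $U$ everywhere and at least $1/U'$ on the disc of radius $R$, for constants $U,U',R$.
\end{itemize}
The theorem asserts that if $\err(\wb^*)=O(r\Lambda^{-2})$ and $r=O(\Lambda^{-3/2})$, then with probability at least $1-\delta$ some iterate satisfies
\begin{equation}\label{eq:zfg}
\rerr(\wb_{k^*})=O\big(\sqrt{\Lambda\|\wb^*\|_2}\cdot\opt\big),\qquad
k^*\le K=O\big(d\Lambda\|\wb_1-\wb^*\|_2^2\,\delta^{-2}r^{-4}\big).
\end{equation}
The constant in the hypothesis on $\err(\wb^*)$ is understood to be small, as in their Lemma 3.3, and the statement leaves the step size free. The proof estimates a series of polar integrals by cases and then controls an auxiliary angle by trigonometry. Our contributions are the following.
\begin{enumerate}
\item We prove a stronger bound than \eqref{eq:zfg} by a short argument (Theorem \ref{thm:main}). One pointwise inequality replaces the polar integrals, and the auxiliary angle is not needed.
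\item We show that \eqref{eq:zfg} is false under (H) alone, for every step size, already when $d=p=2$ (Proposition \ref{prop:counter}). The original proof also uses, in its Appendix C.1, that the marginal densities are radial. We use a weaker condition, which covers isotropic log-concave distributions too.
\item The original proof shows that the \emph{sine} of the angle to $\wb^*$ becomes small, which allows the iterate to be near $-\wb^*$. Our argument excludes this possibility.
\end{enumerate}

\paragraph{What is not proved.} For $p=2$ we analyze exactly the algorithm of \citet{zou2021}. For $p>2$ we do not prove a guarantee for its projection step as printed, and the original argument does not cover that step either. Their Appendix C.2 claims that a step orthogonal to $\wb$ leaves the $\ell_q$ ball, and therefore treats projection onto the sphere as projection onto the ball. But for $q=1$ and $\wb=(2/3,1/3)$, the orthogonal step $s(1,-2)$ reaches a point of norm $1-s$ when $0<s\le1/6$. We treat two replacements, both equal to the printed step when $p=2$. For rescaling onto the sphere we obtain the whole conclusion (Theorem \ref{thm:main}). For projection onto the ball we obtain it up to the sign of the iterate (Proposition \ref{prop:ball}). We do not revisit their separate results on convex losses.

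\subsection{Additional Related Work}
\citet{dktz2020} showed that SGD on a sigmoidal loss learns halfspaces with adversarial label noise. Their proof is the model for that of \citet{zou2021}, and we keep their Cauchy--Schwarz bound on the contribution of mislabeled points. In active learning, \citet{zsa2020} and \citet{zhangli2021} related the correlation between $\wb^*$ and a perceptron update to the average of $|\wb^{*\top}\xb|$ over a band, and \citet{shen2021} developed that approach for adversarial noise. Our pointwise inequality adapts this idea to the robust sigmoidal gradient.

The cosine is a familiar measure of progress for perceptron updates; see \citet{yanzhang2017}. The point $-\wb^*$ is usually handled by a separate initialization or by trying both signs \citep{abl2017,yanzhang2017,zhangli2021}. We use instead the second-order shrinkage caused by normalization. This term is well known in the study of online SGD on the sphere, where it normally opposes progress \citep{bgj2021}. We have not seen it used to leave the antipode in this problem.

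For other approaches to efficient robust learning with noise, see \citet{montasser2020}, \citet{dkm2020} and \citet{lmv2026}. We know of no later proof of \eqref{eq:zfg}.

\subsection{Notation}
For $\wb\neq0$ we write
\[
\ub=\wb/\|\wb\|_2,\qquad \theta=\angle(\wb,\wb^*)\in[0,\pi],\qquad \rho=r\|\ub\|_q .
\]
A star or a subscript $k$ denotes the same quantity for $\wb^*$ or $\wb_k$. We use the inequalities $\|\vb\|_2\le\|\vb\|_q\le\Lambda\|\vb\|_2$ and $\|\vb\|_2\le\Lambda\|\vb\|_p$. In particular $r\le\rho\le r\Lambda$. Hyperplanes have probability zero under all our assumptions, so duality of norms gives
\[
\rerr(\wb)=\PP[y\,\ub^\top\xb\le\rho].
\]
Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide positive factors that depend only on the constants in Assumption \ref{assump}.

\subsection{Paper Organization}
Section \ref{sec:main} states the results and derives the main theorem from three lemmas, which are proved in Appendix \ref{app:main}. Section \ref{sec:conclusion} concludes. Appendix \ref{app:extra} proves the example and the two propositions.

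\section{Adversarial Training with Nonconvex Sigmoidal Loss}\label{sec:main}
We make the following assumption on the marginal distribution.

\begin{assumption}\label{assump}
There are constants $U',R,M>0$ such that, for all orthonormal $\ub,\vb$, the pair $(t,z)=(\ub^\top\xb,\vb^\top\xb)$ has these properties.
\begin{enumerate}
\item It has a density, which is at least $1/U'$ on the disc of radius $R$ about the origin.
\item $\EE[(1+z^2)\ind(|t|\le\gamma)]\le M\gamma$ for all $\gamma>0$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex}
Assumption \ref{assump} holds if $\cD_x$ satisfies (H) and its two-dimensional marginals are radial. It also holds for the well-behaved distributions of \citet{dktz2020}, which include all isotropic log-concave distributions. See Appendix \ref{app:ex}.
\end{example}

As in \citet{zou2021}, the loss is
\[
\ell(s)=e^{-s/r}\,\ind(s>0)+(2-e^{s/r})\,\ind(s\le0).
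\]
Algorithm \ref{alg} is their $\mathsf{PSAT}(p,r)$, except that its last step takes a nearest point of the sphere in the $\ell_q$ norm rather than in the $\ell_2$ norm.

\begin{algorithm}[ht]
\caption{Stochastic adversarial training with rescaling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\wb_1$ with $\|\wb_1\|_q=1$, step size $\eta$, radius $r$
\FOR{$k=1,\dots,K$}
\STATE Draw a fresh sample $(\xb_k,y_k)\sim\cD$
\STATE Let $\bdelta_k$ maximize $\ell(y_k\wb_k^\top(\xb_k+\bdelta))$ over $\|\bdelta\|_p\le r$
\STATE $\hat\wb_{k+1}\leftarrow\wb_k-\eta\,\nabla_\wb\,\ell\big(y_k\wb^\top(\xb_k+\bdelta_k)/\|\wb\|_q\big)\big|_{\wb=\wb_k}$
\STATE $\wb_{k+1}\leftarrow\hat\wb_{k+1}/\|\hat\wb_{k+1}\|_q$
\ENDFOR
\STATE \textbf{output:} $\wb_1,\dots,\wb_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump} there are $c_0,\kappa>0$, depending only on $U',R,M$, such that the following holds. Suppose that
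\begin{equation}\label{eq:hyp}
\err(\wb^*)\le c_0r\qquad\text{and}\qquad r\Lambda\le c_0 .
\end{equation}
Let $\delta\in(0,1)$. Run Algorithm \ref{alg} from any $\wb_1$ with $\eta=\kappa r^2/d$ and
\[
K\ge\max\big\{1,\ d\Lambda^2\|\wb_1-\wb^*\|_2^2\,\delta^{-1}r^{-3}\big\}.
\]
Then, with probability at least $1-\delta$, some $k^*\le K$ satisfies $\rerr(\wb_{k^*})=O(\opt)$.
\end{theorem}

This implies both bounds in \eqref{eq:zfg}, since $\Lambda\|\wb^*\|_2\ge1$ and our iteration count is theirs multiplied by $\delta r\Lambda\le c_0$. It tolerates more noise by a factor $\Lambda^2$. It also covers all radii $r=O(\Lambda^{-3/2})$. Indeed, if such a radius has $r\Lambda>c_0$, then $\Lambda=O(1)$ and $r=\Omega(1)$. In that case $\opt\ge\PP[|\ub^{*\top}\xb|\le r]=\Omega(1)$, so $\wb_1$ already satisfies the conclusion.

We begin the proof by computing the gradient. For $\|\wb\|_q=1$ let $\bar w_j=\sgn(w_j)|w_j|^{q-1}$, so that $\|\bar\wb\|_p=1$ and $\wb^\top\bar\wb=1$. The worst perturbation is $\bdelta=-ry\bar\wb$, and $\nabla\|\wb\|_q=\bar\wb$. (If $q=1$ and $w_j=0$, we follow \citet{zou2021} and use the same $\bar w_j\in\{\pm1\}$ in both.) The gradient of $\wb^\top(\xb+\bdelta)/\|\wb\|_q$ is $(\mathbf I-\bar\wb\wb^\top)(\xb+\bdelta)$, and this matrix annihilates $\bdelta$. Hence the gradient step is $\hat\wb=\wb+(\eta/r)\gb$, where
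\begin{equation}\label{eq:g}
\gb=\varphi\,y\,\big(\xb-(\wb^\top\xb)\bar\wb\big),\qquad
\varphi=\exp\big(-|y\,\ub^\top\xb/\rho-1|\big),\qquad \wb^\top\gb=0 .
\end{equation}
Thus $\gb$ is essentially a perceptron update localized to the band $|\ub^\top\xb|\le\rho$. The first lemma gives its correlation with $\ub^*$ and its size. All three lemmas are stated under Assumption \ref{assump} and \eqref{eq:hyp}.

\begin{lemma}\label{lem:grad}
There are $0<a\le1\le A$ and $c_1>0$, depending only on $U',R,M$, such that if $c_0\le c_1$, then for every $\wb$ with $\|\wb\|_q=1$,
\[
\EE[\ub^{*\top}\gb]\ge\rho\,(a\sin\theta-A\rho),\qquad
a\,d\rho\le\EE\min\{\|\gb\|_2^2,d\}\le\EE\|\gb\|_2^2\le A\,d\rho .
\]
\end{lemma}

We now fix the constants:
\begin{equation}\label{eq:const}
\kappa=\frac{8(A+1)}{a},\qquad L=\frac{6(1+A+A\kappa)}{a},\qquad c_0=\min\Big\{c_1,\frac1{2L}\Big\}.
\end{equation}
By Lemma \ref{lem:grad}, the mean step points toward $\wb^*$ unless $\theta$ is close to $0$ or $\pi$. A step orthogonal to $\wb$ also lengthens $\wb$, which pulls $\cos\theta$ toward zero. Near $\theta=\pi$ this is a gain, and $\kappa$ is chosen so that the gain exceeds the error term in the lemma.

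\begin{lemma}\label{lem:drift}
Let $\theta^+$ be the angle after one step of Algorithm \ref{alg} from $\wb$ with $\eta=\kappa r^2/d$. If $\theta\ge L\rho$, then $\EE\cos\theta^+\ge\cos\theta+r^3/d$.
\end{lemma}

Where this lemma does not apply, the halfspace is already good.

\begin{lemma}\label{lem:error}
If $\wb\ne0$ and $\theta\le L(\rho+\rho^*)$, then $\rerr(\wb)=O(\opt)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau$ be the first $k$ with $\theta_k<L\rho_k$. The event $\{\tau>k\}$ is determined by $\wb_1,\dots,\wb_k$. By telescoping and Lemma \ref{lem:drift},
\begin{equation}\label{eq:telescope}
1-\cos\theta_1\ \ge\ \EE\sum_{k=1}^K\ind(\tau>k)\,(\cos\theta_{k+1}-\cos\theta_k)\ \ge\ \frac{Kr^3}{d}\,\PP[\tau>K].
\end{equation}
Also $\|\wb_1-\wb^*\|_2^2\ge2\|\wb_1\|_2\|\wb^*\|_2(1-\cos\theta_1)\ge2\Lambda^{-2}(1-\cos\theta_1)$. Hence $\PP[\tau>K]\le\delta$, and Lemma \ref{lem:error} applies to $\wb_\tau$.
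\end{proof}

Lemmas \ref{lem:grad} and \ref{lem:error} also handle projection onto the ball, with any small step size. The proof, in Appendix \ref{app:ball}, tracks $\|\wb_k-\wb^*\|_2^2$ as \citet{zou2021} do.

\begin{proposition}\label{prop:ball}
Suppose that Assumption \ref{assump} and \eqref{eq:hyp} hold. Replace the rescaling in Algorithm \ref{alg} by Euclidean projection onto the unit $\ell_q$ ball. Let $0<\eta\le r^2/(d\Lambda)$ and $K\ge\max\{1,\|\wb_1-\wb^*\|_2^2/(\delta\eta r)\}$. Then, with probability at least $1-\delta$, some $k^*\le K$ satisfies
\[
\min\{\rerr(\wb_{k^*}),\ \rerr(-\wb_{k^*})\}=O(\opt).
\]
\end{proposition}

With $\eta=r^2/(d\Lambda)$, this iteration count is again within that of \eqref{eq:zfg}. Finally, we show that (H) has to be strengthened.

\begin{proposition}\label{prop:counter}
Let $d=p=2$ and fix $C\ge1$. For all small $r$ there are a unit vector $\wb_1$ and a distribution satisfying {\rm(H)} with $(U,U',R)=(1,20,1)$, with the following properties.
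\begin{enumerate}
\item $\err(\wb^*)=O(r^2)$ and $\|\wb_1-\wb^*\|_2=O(r^2)$, with constants depending only on $C$.
\item For each fixed $K$, the probability that $\min_{k\le K}\rerr(\wb_k)\le C\cdot\opt$ tends to $0$ as $r\to0$, uniformly in the step size $\eta>0$.
\end{enumerate}
\end{proposition}

By part 1, the hypotheses of \eqref{eq:zfg} hold, and its $K$ stays bounded as $r\to0$ with $\delta=1/2$. Part 2 therefore contradicts \eqref{eq:zfg} for every choice of the hidden constants. The example relies on the factor $\|\wb_1-\wb^*\|_2^2$ in $K$ and makes no claim about longer runs. It is constructed in Appendix \ref{app:counter}.

\section{Conclusion and Future Work}\label{sec:conclusion}
The robustness of adversarial training on the sigmoidal loss follows from a moment bound on bands and a drift inequality for the cosine. With rescaling, the approximation factor is independent of the dimension for every $p\ge2$. It remains open whether the same holds for Euclidean projection onto the $\ell_q$ sphere when $q<2$. That projection changes the direction of the iterate at first order in $\eta$, and it can increase the distance to $\wb^*$, so neither of our arguments applies to it.

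\appendix
\section{Proofs for Nonconvex Sigmoidal Loss}\label{app:main}

\subsection{Proof of Lemma \ref{lem:grad}}
\begin{proof}
Assume $c_0\le\min\{1,R/8\}$. The implied constants below do not depend on $c_0$. Fix a unit vector $\vb\perp\ub$ and put $(t,z)=(\ub^\top\xb,\vb^\top\xb)$. Since $|\wb^\top\xb|=r|t|/\rho$ and $\|\bar\wb\|_2\le\Lambda$, formula \eqref{eq:g} gives
\begin{equation}\label{eq:vg}
|\vb^\top\gb-\varphi yz|\le c_0\,\varphi|t|/\rho .
\end{equation}
We need one upper and one lower estimate. From $\varphi\le e^{1-|t|/\rho}$ we get $\varphi\,(1+t^2/\rho^2)=O(e^{-|t|/(2\rho)})$. Write $e^{-|t|/(2\rho)}=\int_0^\infty e^{-s}\ind(|t|\le2\rho s)\,ds$ and apply part 2 of Assumption \ref{assump}. This gives
\begin{equation}\label{eq:upper}
\EE\big[\varphi\,(1+z^2+t^2/\rho^2)\big]=O(\rho),\qquad\text{and hence}\qquad\EE[\varphi|t|]=O(\rho^2).
\end{equation}
Since $\rho\le c_0$, the rectangle $F=\{|t|\le\rho,\ R/4\le z\le R/2\}$ lies in the disc of radius $R$. On $F$ we have $\varphi\ge e^{-2}$. So part 1 of the assumption and \eqref{eq:vg} give
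\begin{equation}\label{eq:lower}
\PP[F]\ge\frac{\rho R}{2U'},\qquad\text{and}\qquad \min\{\varphi|z|,\ |\vb^\top\gb|\}\ge\frac{R}{8e^2}\ \text{ on }F .
\end{equation}

\emph{Size.} By \eqref{eq:vg}, \eqref{eq:upper} and $\varphi\le1$, we have $\EE(\vb^\top\gb)^2=O(\rho)$. By \eqref{eq:lower}, $\EE\min\{(\vb^\top\gb)^2,1\}=\Omega(\rho)$. Sum both bounds over an orthonormal basis of $\ub^\perp$, which has $d-1\ge d/2$ elements. Since $\gb\perp\ub$, this proves the second claim.

\emph{Correlation.} Choose $\vb$ with $\ub^*=\ub\cos\theta+\vb\sin\theta$, so that $\ub^{*\top}\gb=\vb^\top\gb\,\sin\theta$. Let $\chi=y\sgn(\ub^{*\top}\xb)$, so that $y\,\ub^{*\top}\xb=\chi|\ub^{*\top}\xb|$. The numbers $z\sin\theta$ and $\ub^{*\top}\xb$ differ by at most $|t|$. Therefore, pointwise,
\begin{equation}\label{eq:key}
yz\sin\theta\ \ge\ \chi|z|\sin\theta-2|t| .
\end{equation}
We have $\PP[\chi=-1]=\err(\wb^*)\le c_0\rho$. By Cauchy--Schwarz, \eqref{eq:upper} and \eqref{eq:lower},
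\[
\EE[\varphi\chi|z|]\ \ge\ \EE[\varphi|z|]-2\sqrt{c_0\rho\,\EE[\varphi^2z^2]}\ \ge\ \big(\Omega(1)-O(\sqrt{c_0})\big)\rho .
\]
Multiply \eqref{eq:key} by $\varphi$, take expectations, and use \eqref{eq:vg} and \eqref{eq:upper}:
\[
\EE[\ub^{*\top}\gb]\ \ge\ \big(\Omega(1)-O(\sqrt{c_0})-O(c_0)\big)\rho\sin\theta-O(\rho^2).
\]
This is the first claim once $c_0$ is small enough.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}
\begin{proof}
The next iterate is a positive multiple of $\ub+\bzeta$, where $\bzeta=(\kappa\rho/d)\gb$ is orthogonal to $\ub$. Hence
\[
\cos\theta^+=(1-\beta)(\cos\theta+\ub^{*\top}\bzeta),\qquad\text{where }\ \beta=1-(1+\|\bzeta\|_2^2)^{-1/2}.
\]
Note that $\frac14\min\{\|\bzeta\|_2^2,1\}\le\beta\le\min\{\|\bzeta\|_2^2,1\}\le\|\bzeta\|_2$. Since $|\ub^{*\top}\bzeta|\le\|\bzeta\|_2\sin\theta$, we get
\[
\cos\theta^+-\cos\theta\ \ge\ \ub^{*\top}\bzeta-\|\bzeta\|_2^2\sin\theta-\beta\cos\theta .
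\]
Put $\mu=\kappa\rho^2/d$. By \eqref{eq:const} and $\rho\le c_0$, we have $A\kappa\rho\le a/2$, and in particular $\kappa\rho\le1$. Thus $\min\{\|\bzeta\|_2^2,1\}\ge(\kappa\rho/d)^2\min\{\|\gb\|_2^2,d\}$, and Lemma \ref{lem:grad} gives
\[
\EE[\ub^{*\top}\bzeta]\ge\mu(a\sin\theta-A\rho),\qquad
\tfrac14a\kappa\,\mu\rho\le\EE\beta\le\EE\|\bzeta\|_2^2\le A\kappa\,\mu\rho\le\tfrac12a\mu .
\]
It follows that
\[
\EE\cos\theta^+-\cos\theta\ \ge\ \mu\big(\tfrac12a\sin\theta-A\rho\big)-\cos\theta\;\EE\beta .
\]
If $\theta\ge2\pi/3$, then $\cos\theta\le-1/2$, and the right side is at least $\mu\rho(a\kappa/8-A)=\mu\rho$. If $L\rho\le\theta\le2\pi/3$, then $\sin\theta\ge\theta/3$, and the right side is at least $\mu\rho(aL/6-A-A\kappa)=\mu\rho$. Finally, $\mu\rho=\kappa\rho^3/d\ge r^3/d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}
\begin{proof}
We have $\rho-\rho^*\le r\|\ub-\ub^*\|_q\le c_0\theta\le(\rho+\rho^*)/2$. Hence $\rho\le3\rho^*$ and $\theta\le4L\rho^*$. Also $\theta\le2Lc_0\le1$, so $\cos\theta\ge1/2$.

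Write $\ub=\ub^*\cos\theta+\vb\sin\theta$ with a unit vector $\vb\perp\ub^*$, and put $(t,z)=(\ub^{*\top}\xb,\vb^\top\xb)$. If $y=\sgn(t)$ and $y\,\ub^\top\xb\le\rho$, then $|t|/2\le\rho+\theta|z|$. So $|t|\le\gamma\max\{1,|z|\}$ with $\gamma=14L\rho^*$. Split this event according to the integer $j\ge0$ with $2^j\le\max\{1,|z|\}<2^{j+1}$. On the $j$th piece, $1+z^2\ge4^j$ and $|t|\le2^{j+1}\gamma$. Part 2 of Assumption \ref{assump} now gives
\[
\rerr(\wb)\le\err(\wb^*)+\sum_{j\ge0}4^{-j}M2^{j+1}\gamma\le\opt+4M\gamma .
\]
The rectangle in \eqref{eq:lower} shows that $\opt\ge\PP[|t|\le\rho^*]\ge\rho^*R/(2U')$. Hence $\gamma=O(\opt)$.
\end{proof}

\section{Proofs of the Supplementary Results}\label{app:extra}

\subsection{Proof for Example \ref{ex}}\label{app:ex}
Part 1 of Assumption \ref{assump} is assumed in both cases. In both cases the density of $(t,z)$ also satisfies $f(t,z)\le h(\sqrt{t^2+z^2})$, where $h\le U$ and $\int_0^\infty l^2h(l)\,dl\le B$ for a constant $B$. For well-behaved distributions this is part of the definition \citep[Definition 1.2; see their Table 1 for the log-concave case]{dktz2020}. For a radial density, take $h$ to be its profile and note that $2\pi\int_0^\infty l^2h(l)\,dl=\EE\sqrt{t^2+z^2}\le\sqrt2$. Then, for every $t$,
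\[
\int z^2f(t,z)\,dz\le2\int_{|t|}^\infty h(l)\,l\sqrt{l^2-t^2}\,dl\le2B .
\]
Splitting at $|z|=1$ gives $\int f(t,z)\,dz\le2U+2B$. So part 2 holds with $M=4U+8B$.

\subsection{Proof of Proposition \ref{prop:ball}}\label{app:ball}
\begin{proof}
At a point $\wb\neq0$ the gradient step is $\bxi=\eta\gb/(r\|\wb\|_q)=\eta\gb/(\rho\|\wb\|_2)$, where $\gb$ is evaluated at $\wb/\|\wb\|_q$. It is orthogonal to $\wb$, so it does not decrease the Euclidean norm. A projection that moves its argument lands on the $\ell_q$ sphere. By induction, every iterate satisfies $1/\Lambda\le\|\wb\|_2\le\|\wb\|_q\le1$. Lemma \ref{lem:grad} and the bound on $\eta$ give
\[
\EE\|\bxi\|_2^2\le\frac{A\eta^2d}{r\|\wb\|_q\|\wb\|_2}\le\frac{A\eta r}{\|\wb\|_2}.
\]
Projection onto the ball does not increase the distance to $\wb^*$, and $r=\rho^*\|\wb^*\|_2$. So one step decreases $\|\wb-\wb^*\|_2^2$ in expectation by at least
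\[
2\,\EE[\wb^{*\top}\bxi]-\EE\|\bxi\|_2^2\ \ge\ \frac{\eta\|\wb^*\|_2}{\|\wb\|_2}\,\big(2a\sin\theta-2A\rho-A\rho^*\big).
\]
If $2\sin\theta\ge L(\rho+\rho^*)$, the bracket is at least $\rho^*$, and the decrease is at least $\eta r$. Telescoping as in \eqref{eq:telescope}, we find that with probability at least $1-\delta$ some $k\le K$ has $2\sin\theta_k<L(\rho_k+\rho^*)$. Since $\min\{\theta_k,\pi-\theta_k\}\le2\sin\theta_k$, Lemma \ref{lem:error} applies to $\wb_k$ or to $-\wb_k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}
\begin{proof}
Here implied constants depend only on $C$. Put $m=8Cr$ and
\[
T=\{\xb:\ r<|x_1|\le r+m^{3/2},\ |x_2|\le m^{-1/2}\},
\]
a set of area $4m$. With probability $m$ draw $\xb$ uniformly from $T$, and otherwise draw it uniformly from a box $[-b_1,b_1]\times[-b_2,b_2]$. Let $y=\sgn(x_1)$. The set $T$ contributes $O(r^3)$ to $\EE x_1^2$ and $1/3$ to $\EE x_2^2$. So we can choose $b_1\to\sqrt3$ and $b_2\to\sqrt2$ to make the covariance the identity. The two components contribute densities $1/4$ and $1/(4\sqrt6)+o(1)$, so (H) holds with the stated constants. The halfspace $(1,0)$ shows that $\opt\le\PP[|x_1|\le r]\le r$.

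\emph{Robust errors.} Let $\wb=(\cos\alpha,\sin\alpha)$ with $|\alpha|\le\pi$. Conditionally on the component $T$, the variable $yx_2$ is uniform on $[-m^{-1/2},m^{-1/2}]$, and $y\wb^\top\xb=|x_1|\cos\alpha+yx_2\sin\alpha$. If $|\alpha|\ge\pi/2$, this is nonpositive on at least half of $T$. If $4m^2\le|\alpha|\le\pi/2$, then $|\sin\alpha|\ge2m^2$. In that case $yx_2\sin\alpha\le-m^{3/2}$ on at least a quarter of $T$, and there $y\wb^\top\xb\le r$. Thus
\begin{equation}\label{eq:bad}
|\alpha|\ge4m^2\quad\Longrightarrow\quad\rerr(\wb)\ge m/4>C\cdot\opt .
\end{equation}
In particular, $\wb^*$ has $|\alpha|<4m^2$. It therefore classifies all of $T$ correctly, and errs on an $O(m^2)$ fraction of the box. Let $\wb_1$ have angle $5m^2$. Then $\|\wb_1-\wb^*\|_2\le9m^2$, which proves part 1.

\emph{Iterates.} Let $(t,z)$ be the coordinates of $\xb$ along and across the current $\wb$. By \eqref{eq:g}, one step rotates $\wb$ by $\pm\arctan s$, where
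\[
s=(\eta/r)\,|z|\,e^{-|yt-r|/r}.
\]
The support has diameter $O(r^{-1/2})$, so $t$ and $z$ have densities bounded by $O(r^{-1/2})$. Hence $r\le|z|\le1/r$ except with probability $O(\sqrt r)$. For such $z$, the event $r^3\le s\le r^{-3}$ confines $|yt-r|$ to a fixed interval of length $8r\log(1/r)$, and so confines $t$ to four intervals of that length. This event therefore has probability $O(\sqrt r\log(1/r))$, uniformly in $\wb$ and $\eta$.

For fixed $K$, it follows that with probability $1-o(1)$ each of the $K$ rotations is within $r^3$ of $0$ or $\pm\pi/2$. Every iterate then has angle within $Kr^3<m^2$ of $5m^2+(\pi/2)\mathbb Z$, so \eqref{eq:bad} applies to all of them. This proves part 2.
\end{proof}

\end{document}
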